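\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\sP}{\mathsf P}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sG}{\mathsf G}
\newcommand{\sR}{\mathsf R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{\Large\bfseries Trajectories Need Not Cross: First-Order Approximation of\\ Second-Order Dynamics with Prescribed\\ Smooth Positive Densities on $\T^d$, $d\ge2$}
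\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order trajectory inference is motivated by the fact that trajectories of a velocity field cannot cross. We ask what this restriction costs when the population density is prescribed at every time. Consider any random path on the torus $\T^d$ with a smooth positive position density, a finite acceleration cost, and a finite fourth moment of its maximal speed. For $d\ge3$, we prove that its law is a limit of flows of smooth velocity fields that have exactly the same density at all times. Positions, velocities and accelerations all converge in mean square. The acceleration cost and the couplings between times are therefore recovered as well. This is a second-order counterpart of Shnirelman's density theorem for generalized flows. For $d\ge2$, we prove that non-crossing laws, driven by Borel velocity fields, are generic among the laws with the given density. Smooth gradient fields suffice if the density may have an arbitrarily small error in total variation. For $d=1$, there is a density for which forbidding crossings strictly increases the optimal cost.
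\end{abstract}

\section{Introduction}

Trajectory inference reconstructs the motion of a population from its distributions at different times \cite{wot}. Many methods, including Flow Matching \cite{fm,rf}, represent the motion by a first-order equation $\dot x=u(t,x)$. Two particles at the same place must then have the same velocity. Second-order methods \cite{msbm,am,tf} remove this restriction by working with positions and velocities together.

TracingFlow, by Sun, Wu, Huang and Zhou \cite{tf}, makes the case for doing so explicit. It argues that a single-valued velocity limits expressiveness and can conflict with lineage information, and it proposes to minimize acceleration over second-order dynamics instead. This raises a basic question. \emph{Which second-order dynamics are out of reach of first-order flows, and how much acceleration does crossing save?}

With finitely many snapshots, mass can be compressed between observations to make room for other mass to pass. When the density is prescribed at all times, no such room is available. Two populations must pass through each other while filling space. Averaging their velocities preserves the density but changes the trajectories. Steering them around each other on a small scale $r$ produces accelerations of order $1/r$. One would therefore expect a gap between the two model classes.

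We show that, on the torus and for smooth positive densities, crossing is essential only in dimension one. All laws below satisfy the moment condition of Section~\ref{sec:background}. Our contributions are:
\begin{itemize}
\item For $d\ge3$, every second-order dynamics is a limit of smooth first-order flows with exactly the same density at every time. The convergence is strong enough to preserve the acceleration cost and the evolution of clones labeled by their initial positions (Theorem~\ref{thm:main}, Corollary~\ref{cor:main}).
\item For $d\ge2$, a generic law with the prescribed density has no crossings at all. Smooth gradient flows also approximate every law, with a uniformly small error in total variation (Theorem~\ref{thm:plane}).
\item For $d=1$, we give a density that admits a law of zero cost, although the cost of non-crossing laws is bounded away from zero (Proposition~\ref{prop:line}).
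\end{itemize}

\section{Related Works}

\paragraph{Acceleration Transport.}
Minimizing acceleration under position constraints goes back to Chen, Conforti and Georgiou \cite{ccg} and to Benamou, Gallou\"et and Vialard \cite{bgv}. For finitely many compactly supported marginals, the first of them atomless, \cite[Theorem~1]{bgv} shows that the value is unchanged if the path is required to be a function of its starting point. Those maps need not be injective, so they need not define a velocity field. Chewi et al.\ \cite{chewi} show that optimal laws can be nondeterministic and can differ from the intrinsic splines of Wasserstein space.

\paragraph{The Single-Valued Velocity Constraint.}
Several generative models enlarge the state in order to allow crossings \cite{hrf,caf}. Tsimpos and Marzouk \cite{tm} express the acceleration of the averaged velocity through the divergence of the conditional velocity covariance. Obstructions to exactly straight flows appear in \cite{tsm}, and \cite{ok} studies the geometry of different velocity fields with the same marginals. We instead approximate a given law on paths, which may have nonzero and random acceleration.

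\paragraph{Generalized Flows.}
The closest results concern Brenier's generalized incompressible flows \cite{brenier}. Shnirelman \cite{shn} approximates them by smooth incompressible flows in dimension at least three, with convergence of the kinetic action. Ambrosio and Figalli \cite{af} obtain an approximation by measure-preserving maps in any dimension. Neither theorem controls acceleration.

We borrow several devices. Densities are corrected by Moser's method \cite{moser}. Fast oscillations and Baire category are used as in convex integration \cite{dls}, and our thin sheets are in the spirit of Mikado flows \cite{ds}. The Vitali covering by droplets resembles the Euler sprays of Liu, Pego and Slep\v cev \cite{lps}.

\section{Mathematical Background}\label{sec:background}

\paragraph{Second-Order Dynamics.}
Let $I=[0,1]$, $\T^d=(\R/2\pi\mathbb Z)^d$ and $\mathcal H=H^2(I;\T^d)$, with its strong topology. For $\gamma\in\mathcal H$ put
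\[
\mathcal E(\gamma)=\|\dot\gamma\|_\infty^4+\|\ddot\gamma\|_{L^2}^2 .
\]
A \emph{path measure} is a finite Borel measure $\sP$ on $\mathcal H$ with $\int\mathcal E\,d\sP<\infty$. It has \emph{density} $\rho$ if its position marginal is $\rho(t,x)\,dx$ at every $t\in I$. Its acceleration cost is
\[
\mathcal J(\sP)=\frac12\int\|\ddot\gamma\|_{L^2}^2\,d\sP(\gamma).
\]
Write $\mathcal A(\rho)$ for the set of path measures with density $\rho$. For a model $\dot x=v$, $\dot v=a(x,v,t)$, the cost $\mathcal J$ is the objective of the Velocity-Missed Dynamical Optimal Acceleration Transport (VM-DOAT) problem of \cite{tf}. Minimizing over $\mathcal A(\rho)$ is the path-space form of that problem when every time is observed.

\paragraph{Convergence.}
We write $\sP_n\to\sP$ if $(1+\mathcal E)\sP_n$ converges weakly to $(1+\mathcal E)\sP$. This topology is completely metrizable, $\mathcal A(\rho)$ is closed, and $\mathcal J$ is continuous. Convergence is equivalent to weak convergence together with uniform integrability of $\mathcal E$. For probability measures, Skorokhod's theorem shows that it holds exactly when there are coupled paths with $X^n_0\to X_0$ in probability and
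\begin{equation}\label{eq:coupling}
\E\|\dot X^n-\dot X\|_\infty^4+\E\|\ddot X^n-\ddot X\|_{L^2}^2\longrightarrow0 .
\end{equation}

\paragraph{First-Order Flows.}
A \emph{flow} is a pair $(\sigma,u)$, smooth on $I\times\T^d$, with $\sigma\ge0$ and
\[
\partial_t\sigma+\dv(\sigma u)=0 .
\]
We identify it with the path measure obtained by solving $\dot x=u(t,x)$ from the initial density $\sigma(0,\cdot)$. Sums of flows are sums of measures. With $D_u=\partial_t+u\cdot\nabla$, the cost of a flow is $\frac12\iint\sigma|D_uu|^2$. A flow is \emph{positive} if $\sigma>0$ and \emph{static} if $u=0$.

A smooth family of diffeomorphisms $\Phi_t$ acts continuously on $\mathcal H$ and increases $1+\mathcal E$ by at most a constant factor. It therefore preserves convergence, and it maps flows to flows. We call this a \emph{change of frame}. Every flow is static in a suitable frame.

A path measure is \emph{non-crossing} if it is carried by a Borel set of paths, no two of which occupy the same position at the same time. Taking this set $\sigma$-compact, we see that $u(t,\gamma(t))=\dot\gamma(t)$ defines a Borel velocity field. The position at any one time then determines the whole path.

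\section{First-Order Approximation of Second-Order Dynamics}

\subsection{Main Results}

In this subsection, $\rho\in C^\infty(I\times\T^d)$ is positive and $\int\rho(t,x)\,dx=1$ for all $t$.

\begin{theorem}\label{thm:main}
Let $d\ge3$. For every $\sP\in\mathcal A(\rho)$ there are smooth velocity fields $u_n$ such that
\[
\partial_t\rho+\dv(\rho u_n)=0\qquad\text{and}\qquad(\rho,u_n)\longrightarrow\sP .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $d\ge3$. Then
\[
\inf\Big\{\frac12\iint\rho\,|D_uu|^2:\ u\in C^\infty,\ \partial_t\rho+\dv(\rho u)=0\Big\}=\inf_{\sP\in\mathcal A(\rho)}\mathcal J(\sP).
\]
Moreover, suppose that finitely many barcodes are assigned by a Borel function of the initial position. Then, in Theorem~\ref{thm:main}, the path law conditioned on each barcode of positive probability also converges.
\end{corollary}

See the proofs in Appendix~\ref{app:main}. In particular, for such barcodes the lineage-weighted Wasserstein errors of \cite{tf} tend to zero, while the unweighted errors are exactly zero. The next result includes the plane.

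\begin{theorem}\label{thm:plane}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] The non-crossing laws contain a dense $G_\delta$ subset of $\mathcal A(\rho)$.
\item[(b)] Every $\sP\in\mathcal A(\rho)$ is a limit of flows $(\sigma_n,\nabla\varphi_n)$ of mass one, with $\varphi_n$ smooth and $\sigma_n\le(1+\frac1n)\rho$ on $I\times\T^d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:plane}. The density error in (b) cannot be removed, because exactly one gradient field has density $\rho$. Thus (b) shows that, without regularity bounds, the identification of gradient dynamics from snapshots is unstable in total variation.

\begin{proposition}\label{prop:line}
Let $d=1$ and $\rho=\frac1{2\pi}(1+\frac12\cos x\cos t)$. Then $\min_{\mathcal A(\rho)}\mathcal J=0$, but $\mathcal J$ has a positive lower bound on the non-crossing elements of $\mathcal A(\rho)$.
\end{proposition}

The proof is in Appendix~\ref{app:line}.

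\begin{remark}\label{rem:lip}
Suppose that under $\sP$, at some time $t$, the velocity is not a Lipschitz function of the position. By the Arzel\`a--Ascoli theorem, the Lipschitz constants of the approximating fields at that time must tend to infinity.
\end{remark}

\subsection{Reduction to Two Flows}

Let $\sP$ be a path measure with a smooth positive density $\rho$, of any total mass. We call $\sP$ \emph{realizable} if it is a limit of flows with density $\rho$. We call it \emph{almost realizable} if it is a limit of measures $\sG_n+\sR_n\in\mathcal A(\rho)$, where the $\sG_n$ are positive flows and the $\sR_n$ are path measures whose masses tend to zero. Both properties are invariant under changes of frame. Put $\mathcal X=H^2(I;H^{d+5}(\T^d))$.

\begin{proposition}\label{prop:reduce}
The following statements hold for each of the two properties.
\begin{enumerate}
\item[(a)] Let $\sP_n\to\sP$ have the same total mass and smooth positive densities $\rho_n\to\rho$ in $\mathcal X$. If every $\sP_n$ has the property, so does $\sP$.
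\item[(b)] If every sum of two positive flows has the property, so does every path measure with a smooth positive density.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:reduce}.

\subsection{Merging Two Flows along Lanes}

Let $\sA=(\alpha,u)$ be a positive flow, and let $\sB$ be static with density $\beta(x)$. We say that the pair \emph{admits lanes} if $I\times\supp\beta$ is covered by finitely many open sets $U_i$ carrying smooth functions $\phi_i$ with the following properties:
\begin{equation}\label{eq:lanes}
\begin{gathered}
\partial_t\phi_i=0,\qquad u\cdot\nabla\phi_i=0,\qquad\nabla\phi_i\ne0\quad\text{on }U_i,\\
\nabla\phi_i\text{ and }\nabla\phi_l\text{ are linearly independent on }U_i\cap U_l\text{ for }i\ne l .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:merge}
If $(\sA,\sB)$ admits lanes, then $\sA+\sB$ is realizable.
\end{proposition}

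We concentrate $\sB$ near closely spaced level sets of the $\phi_i$, so that $\sA$ slides between these sheets. When one family of sheets gives way to another, mass is transferred through their intersections and does not have to cross the moving fluid. A final diffeomorphism restores the density. The proof is in Appendix~\ref{app:merge}.

\subsection{Creating Lanes}

Lanes usually do not exist, because the direction of $u(t,x)$ turns as $t$ varies. In dimension at least three, they can be created by a perturbation that barely affects the trajectories.

\begin{proposition}\label{prop:create}
Let $d\ge3$, let $\sA$ and $\sB$ be as above, and suppose that $u\ne0$ on $I\times\supp\beta$. Then there are positive flows $\sA_n\to\sA$, of the same mass and with densities converging in $C^\infty$, such that every pair $(\sA_n,\sB)$ admits lanes.
\end{proposition}

We first confine the turning to small disjoint regions. We then split each turn into two, each of which preserves one function. These perturbations oscillate rapidly across trajectories but slowly along them, so they add little acceleration. See the proof in Appendix~\ref{app:create}.

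In the plane we use a different device. We cut most of $\sB$ into droplets that can rotate independently.

\begin{proposition}\label{prop:drop}
Let $\sB$ be static with density $\beta$. Suppose that for $\beta$-almost every $a$ we are given a smooth family $(G^a_t)_{t\in I}$ of local diffeomorphisms near $0\in\R^d$, with $G^a_t(0)=a$ and $DG^a_t(0)$ orthogonal. Then there are flows $\sB_n$ and $\sR_n$ whose densities add up to $\beta$, such that $\sB_n+\sR_n\to\sB$ and the mass of $\sR_n$ tends to zero.

Each $\sB_n$ is supported in finitely many disjoint open balls $\Ball(a,r)$. In such a ball, its velocity near its support is $\partial_tG^a_t\circ(G^a_t)^{-1}$.
\end{proposition}

The proof is in Appendix~\ref{app:drop}.

\section{Conclusion and Limitation}

For smooth positive densities on $\T^d$ with $d\ge3$, a single-valued smooth velocity field can match every snapshot of a second-order model exactly, and can match its path law and acceleration cost arbitrarily well. In this setting, the advantage of second-order models lies in regularity. They describe with simple fields a motion whose first-order approximations need unbounded Lipschitz constants (Remark~\ref{rem:lip}).

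The constructions are qualitative and give neither rates nor a training method. They use compactness of the torus, smoothness and positivity of the density, and a fourth moment of the speed. In dimension two we obtain exact marginals with Borel fields, or approximate marginals with smooth fields. We do not know whether Theorem~\ref{thm:main} itself holds there.

\begin{thebibliography}{99}\small
\bibitem{af} L. Ambrosio and A. Figalli. Geodesics in the space of measure-preserving maps and plans. \emph{Arch. Ration. Mech. Anal.} 194, 2009.
\bibitem{bgv} J.-D. Benamou, T. Gallou\"et and F.-X. Vialard. Second-order models for optimal transport and cubic splines on the Wasserstein space. \emph{Found. Comput. Math.} 19, 2019.
\bibitem{brenier} Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \emph{J. Amer. Math. Soc.} 2, 1989.
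\bibitem{ccg} Y. Chen, G. Conforti and T. Georgiou. Measure-valued spline curves: an optimal transport viewpoint. \emph{SIAM J. Math. Anal.} 50, 2018.
\bibitem{chewi} S. Chewi, J. Clancy, T. Le Gouic, P. Rigollet, G. Stepaniants and A. Stromme. Fast and smooth interpolation on Wasserstein space. \emph{AISTATS}, 2021.
\bibitem{ds} S. Daneri and L. Sz\'ekelyhidi Jr. Non-uniqueness and h-principle for H\"older-continuous weak solutions of the Euler equations. \emph{Arch. Ration. Mech. Anal.} 224, 2017.
\bibitem{am} B. Dazzini, G. Conforti, A. Durmus and A.-A. Pooladian. Trajectory inference via Acceleration Matching. arXiv:2608.03916, 2026.
\bibitem{dls} C. De Lellis and L. Sz\'ekelyhidi Jr. The Euler equations as a differential inclusion. \emph{Ann. of Math.} 170, 2009.
\bibitem{fm} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow Matching for generative modeling. \emph{ICLR}, 2023.
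\bibitem{lps} J.-G. Liu, R. Pego and D. Slep\v cev. Least action principles for incompressible flows and geodesics between shapes. \emph{Calc. Var.} 58:179, 2019.
\bibitem{rf} X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
\bibitem{moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 1965.
\bibitem{ok} E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.
\bibitem{caf} D. Park et al. Constant acceleration flow. \emph{NeurIPS}, 2024.
\bibitem{wot} G. Schiebinger et al. Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. \emph{Cell} 176, 2019.
\bibitem{shn} A. Shnirelman. Generalized fluid flows, their approximation and applications. \emph{Geom. Funct. Anal.} 4, 1994.
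\bibitem{tf} Y. Sun, Z. Wu, Z. Huang and P. Zhou. TracingFlow: a simulation-free trajectory inference framework based on second-order dynamics. arXiv:2608.21070, 2026.
\bibitem{msbm} P. Theodoropoulos et al. Momentum multi-marginal Schr\"odinger bridge matching. 2025.
\bibitem{tm} P. Tsimpos and Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657, 2025.
\bibitem{tsm} P. Tsimpos, D. Sharp and Y. Marzouk. One-step generative flows from unpaired data: existence and obstructions. arXiv:2604.15439, 2026.
\bibitem{hrf} Y. Zhang, Y. Yan, A. Schwing and Z. Zhao. Towards hierarchical rectified flow. \emph{ICLR}, 2025.
\end{thebibliography}

\appendix
\section{Proofs of Main Theorems}

We write $\nabla$ for the spatial gradient and $\partial$ for the gradient in $(t,x)$. Flows are extended smoothly to a larger time interval when needed.

\subsection{A Convergence Criterion}

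\begin{lemma}\label{lem:crit}
Let $\sA=(\alpha,u)$ be a flow, and let $\sB$ be static with density $\beta$, possibly zero. Let $\sG_n=(\sigma_n,v_n)$ be flows with $v_n=f_nu+\eta_n$, where $f_n$ is smooth, $0\le f_n\le3$ and $\|\eta_n\|_\infty\to0$. Suppose that $\sigma_n\rightharpoonup\alpha+\beta$ and $f_n\sigma_n\rightharpoonup\alpha$ at $t=0$, and that
\begin{equation}\label{eq:crit}
\iint\sigma_n\Big(|D_{v_n}f_n|^2+|D_{v_n}\eta_n|^2+\min\{f_n,|1-f_n|\}\Big)\longrightarrow0 .
\end{equation}
Then $\sG_n\to\sA+\sB$.
\end{lemma}

\begin{proof}
For a trajectory $X$ of $v_n$, put $F(t)=f_n(t,X_t)$, and let $c\in\{0,1\}$ be nearest to $F(0)$. Then
\[
\|F-c\|_\infty\le2\|\dot F\|_{L^2}+\int_0^1\min\{F,|1-F|\}\,dt ,
\]
which tends to zero in $\sG_n$-measure. The distribution of $(X_0,c)$ therefore converges to $\alpha(0,\cdot)\otimes\delta_1+\beta\otimes\delta_0$.

Let $Y$ solve $\dot Y=c\,u(t,Y)$ with $Y_0=X_0$. The distribution of $Y$ converges to $\sA+\sB$. By Gronwall's inequality, $X-Y\to0$ in $C^1$ in measure, and all velocities are uniformly bounded. Finally,
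\[
\ddot X=\dot F\,u+F\,(\partial_tu+\dot X\cdot\nabla u)+D_{v_n}\eta_n ,
\]
so \eqref{eq:crit} and bounded convergence give $\int\|\ddot X-\ddot Y\|_{L^2}^2\,d\sG_n\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reduce}}\label{app:reduce}

\textbf{(a)} For $e\in H^{d+5}(\T^d)$ small and of mean zero, let $x\mapsto x+\psi(t,e,x)$ be the flow map, from $s=0$ to $s=1$, of the field
\[
\frac{\nabla\Delta^{-1}e}{\rho(t,\cdot)+(1-s)e}.
\]
This map pushes $\rho(t,\cdot)+e$ forward to $\rho(t,\cdot)$. Since $H^{d+5}\subset C^4$, the field is $C^3$ in $(t,e,x)$ with bounded derivatives, and hence so is $\psi$. Also $\psi(t,0,x)=0$. Thus $\psi$ and its $(t,x)$-derivatives up to order two are $O(\|e\|)$.

Take $e_n=\rho_n-\rho$ and $\Psi^n_t(x)=x+\psi(t,e_n(t),x)$. This is a change of frame, because $e_n$ is smooth. For $Y_t=\Psi^n_t(X_t)$, the chain rule gives
\begin{align*}
\|Y-X\|_{C^1}&\le C\|e_n\|_{\mathcal X}\,(1+\|\dot X\|_\infty),\\
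\|\ddot Y-\ddot X\|_{L^2}&\le C\|e_n\|_{\mathcal X}\,(1+\|\dot X\|_\infty^2+\|\ddot X\|_{L^2}).
\end{align*}
Hence $\Psi^n_\#\sP_n\to\sP$. These measures have density $\rho$ and have the property in question. A diagonal argument finishes the proof.

\medskip\noindent
\textbf{(b)} By induction and a diagonal argument, every finite sum of positive flows has the property. Normalize $\sP$ and let $X\sim\sP$. Let $Z_\lambda$ be independent of $X$, with density the heat kernel $k_\lambda$ of $\T^d$.

Choose random paths $X^n$, functions of $X$, that take finitely many smooth values and satisfy $X^n\to X$ in $\mathcal H$ almost surely and $\mathcal E(X^n)\le1+\mathcal E(X)$. The law of $X^n+Z_\lambda$ is a finite sum of positive flows, each a rigidly moving multiple of $k_\lambda$. It converges to the law of $X+Z_\lambda$.

The map $\gamma\mapsto k_\lambda(x-\gamma(t))$ is continuous from $\mathcal H$ to $\mathcal X$, with norm at most $C_\lambda(1+\mathcal E(\gamma))$. By dominated convergence, the densities converge in $\mathcal X$ to $\rho*k_\lambda$. Part (a) shows that the law of $X+Z_\lambda$ has the property. As $\lambda\to0$ we have $\rho*k_\lambda\to\rho$ in $C^\infty$, and (a) applies again. \qed

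\subsection{Proof of Proposition \ref{prop:merge}}\label{app:merge}

We use a relative sheet thickness $\delta$ and a sheet spacing $h$. We let $h\to0$ first and $\delta\to0$ afterwards. Constants $C$ depend on neither parameter, while constants in $O(h)$ may depend on $\delta$. Put
\[
M=\delta^{-1/5},\qquad\nu=\tfrac1{40}.
\]

\paragraph{Step 1: Cutoffs and profiles.}
Choose $0\le\chi_i\in C_c^\infty(U_i)$ with $\sum\chi_i=1$ near $I\times\supp\beta$ and $|\partial\chi_i|\le C\chi_i^{1-\nu}$. Normalized fortieth powers of ordinary cutoffs have this property. Choose $\kappa_i\in C_c^\infty(U_i;[0,1])$ equal to one near $\supp\chi_i$. Define
\[
m_i=\beta\chi_i,\qquad q_{il}=\beta(\chi_l\,\partial_t\chi_i-\chi_i\,\partial_t\chi_l).
\]
A smooth nonnegative function on $\T^d$ satisfies $|\nabla\beta|^2\le C\beta$. Therefore
\begin{equation}\label{eq:cut}
q_{il}=-q_{li},\qquad\partial_tm_i=\sum_lq_{il},\qquad|q_{il}|\le Cm_i^{1-\nu},\qquad|\partial m_i|^2\le Cm_i .
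\end{equation}
Put $Z_i=\nabla\phi_i/|\nabla\phi_i|^2$. For $i\neq l$, use \eqref{eq:lanes} to choose smooth fields $W_{il}$ on $U_i\cap U_l$ with
\[
W_{il}\cdot\nabla\phi_i=0,\qquad W_{il}\cdot\nabla\phi_l=1 .
\]

Fix $g,k\in C_c^\infty(-\frac12,\frac12)$ with $g\ge0$, $\int g=1$, $|g'|\le Cg^{1-\nu}$, $0\le k\le1$, and $k=1$ on $\supp g$. Let $P$ and $S$ be the $1$-periodic functions given on $[-\frac12,\frac12]$ by
\[
P(\theta)=\delta^{-1}g(\theta/\delta),\qquad S(\theta)=Mk(\theta/\delta).
\]
The profile $P$ carries the mass of $\sB$. The profile $S$ has small mean $\bar S\le M\delta$. Its role is to slow the fluid down wherever mass is being transferred.

Let $Q$, $\widetilde Q$ and $R$ be the periodic functions of mean zero with $Q'=P-1$, $\widetilde Q'=Q$ and $R'=S-\bar S$. Then $|Q|\le1$ and $|R|\le M\delta$. A subscript $i$ on a profile means evaluation at $\theta_i=\phi_i/h$.

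Call a family of functions \emph{two-scale} if it is obtained by putting $\theta_i=\phi_i/h$ in a smooth function of $(h,t,x,\theta)$ for small $h\ge0$. We require this function to be periodic in $\theta$, and independent of $\theta_i$ outside $\supp\kappa_i$. In Steps 2 and 3, remainders of order $h^j$ in exact formulas are $h^j$ times two-scale functions.

\paragraph{Step 2: An exact solution of the continuity equation.}
Define
\[
F=h\sum_i(m_iQ_i+\kappa_iR_i)Z_i,\qquad\sigma=\alpha+\beta+\dv F .
\]
Since $\sum m_i=\beta$, we have $\sigma=\sigma^0+O(h)$, where for small $\delta$
\begin{equation}\label{eq:sigma}
\sigma^0=\alpha+\sum_i\big(m_iP_i+\kappa_i(S_i-\bar S)\big)\ \ge\ \frac\alpha2+\sum_i(m_iP_i+\kappa_iS_i).
\end{equation}
In particular,
\begin{equation}\label{eq:shoulder}
\sigma^0\ge M\quad\text{wherever some }m_iP_i\ne0 .
\end{equation}

For a scalar $b$ and vector fields $Y,Y'$, let $\mathcal C(b;Y,Y')$ be the field with components $\sum_r\partial_r\big(b(Y_rY'_s-Y'_rY_s)\big)$. It is divergence free. It equals $(Y\cdot\nabla b)Y'-(Y'\cdot\nabla b)Y$ plus $b$ times a smooth field. Set
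\[
j=-\partial_tF+h^2\sum_{i\ne l}\mathcal C(q_{il}\widetilde Q_i;W_{li},Z_i)+h^2\sum_{i<l}\mathcal C(q_{il}Q_iQ_l;W_{li},W_{il}).
\]
Then $\partial_t\sigma+\dv(\alpha u+j)=0$. The coefficients of $h$ in the three terms of $j$ are
\[
-\sum_{i\ne l}q_{il}Q_iZ_i-\sum_i(\partial_t\kappa_i)R_iZ_i,\qquad
\sum_{i\ne l}q_{il}Q_i(Z_i-W_{li}),\qquad
\sum_{i\ne l}q_{il}(P_i-1)Q_lW_{il}.
\]
By antisymmetry of $q$, it follows that $j=hj^0+O(h^2)$ with
\begin{equation}\label{eq:flux}
j^0=\sum_{i\ne l}q_{il}P_iQ_lW_{il}-\sum_i(\partial_t\kappa_i)R_iZ_i .
\end{equation}
Each term of the first sum is supported in the sheets of family $i$ and is tangent to them.

For small $h$ we obtain a positive flow $(\sigma,v)$ with
\[
v=fu+\eta,\qquad f=\alpha/\sigma\le3,\qquad\eta=j/\sigma=O(h).
\]
By \eqref{eq:lanes}, on $U_i$ we have
\begin{equation}\label{eq:phase}
D_v(\phi_i/h)=\frac{j\cdot\nabla\phi_i}{h\sigma}.
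\end{equation}
Hence $D_v$ maps two-scale functions to two-scale functions. In particular, $D_v\eta=O(h)$.

\paragraph{Step 3: The acceleration estimate.}
Let $T_i$ be the part of $\supp\kappa_i$ on which $\phi_i/h$ is within $\delta/2$ of an integer. The maps $\phi_i$ and $(\phi_i,\phi_n)$ are submersions near the relevant compact sets. Therefore
\begin{equation}\label{eq:volume}
|T_i|\le C\delta,\qquad|T_i\cap T_n|\le C\delta^2\quad(i\ne n).
\end{equation}
Put $f^0=\alpha/\sigma^0$, and let $\partial'$ be the $(t,x)$-gradient at fixed $\theta$. By \eqref{eq:phase},
\begin{equation}\label{eq:split}
\sigma|D_vf|^2\le C\sigma^0|\partial'f^0|^2+C\sum_n\frac{|j^0\cdot\nabla\phi_n|^2\,|\partial_{\theta_n}\sigma^0|^2}{(\sigma^0)^5}+O(h).
\end{equation}

Consider the first term. Outside $\bigcup T_i$ we have $|\partial'f^0|\le CM\delta$. On $\bigcup T_i$, the bounds \eqref{eq:cut}--\eqref{eq:shoulder} give
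\[
\sigma^0|\partial'f^0|^2\le CM^2+C\sum_i\frac{m_iP_i^2}{(\sigma^0)^3}\le C(M^2+\delta^{-1}M^{-2}).
\]
The integral of the first term is thus at most $C(M^2\delta+M^{-2})$.

For the second term of \eqref{eq:split}, we use $m_n|P_n'|\le C\delta^{-1-\nu}(m_nP_n)^{1-\nu}$ to obtain
\[
|\partial_{\theta_n}\sigma^0|\le C\delta^{-1}(M+\delta^{-\nu}\sigma^0)\,\mathbf 1_{T_n}.
\]
The second sum in \eqref{eq:flux} has size at most $CM\delta$. Its contribution to the integral is at most $CM^2(M^2+\delta^{-2\nu})\delta\le C\delta^{1/5}$.

Now take a term $q_{il}P_iQ_lW_{il}$ of the first sum. It contributes nothing when $n=i$. For $n\ne i$, its contribution is supported in $T_i\cap T_n$, at points where \eqref{eq:shoulder} applies. At these points,
\[
|q_{il}|P_i\le C\delta^{-\nu}\sigma^0,\qquad|\partial_{\theta_n}\sigma^0|\le C\delta^{-1-\nu}\sigma^0 .
\]
By \eqref{eq:volume}, the contribution is at most $C\delta^{-2-4\nu}M^{-1}\delta^2=C\delta^{1/10}$.

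Finally, $\sigma\min\{f,|1-f|\}=\min\{\alpha,|\sigma-\alpha|\}$. This is bounded on $\bigcup T_i$, and is at most $CM\delta+O(h)$ elsewhere. Altogether, the integral in \eqref{eq:crit} is at most $C\delta^{1/10}+O(h)$.

Moreover, $f\sigma=\alpha$ and $\sigma-\alpha-\beta=\dv F$ with $F=O(h)$. Lemma~\ref{lem:crit} gives $(\sigma,v)\to\sA+\sB$, provided that $h$ tends to zero fast enough with $\delta$.

\paragraph{Step 4: Restoring the density.}
Fix $\delta$. Let $\Psi^s_t$ be the flow in $s\in[0,1]$ of the field
\[
hE_s=\frac{F}{(1-s)\sigma+s(\alpha+\beta)} .
\]
Then $\Psi^1_t$ pushes $\sigma(t,\cdot)$ forward to $\alpha(t,\cdot)+\beta$. The field $E_s$ is two-scale, smoothly in $s$. For a trajectory $X$ of $v$, write $\Psi^s_t(X_t)=X_t+h\xi(s,t)$. Then $\xi$ is bounded and satisfies
\begin{equation}\label{eq:xi}
\partial_s\xi=E_s(t,X_t+h\xi),\qquad\xi(0,t)=0 .
\end{equation}
Wherever the right side depends on the $i$th phase, that phase equals
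\[
\frac{\phi_i(X_t)}h+\int_0^1\xi\cdot\nabla\phi_i(X_t+\tau h\xi)\,d\tau .
\]
By \eqref{eq:phase}, the first two time derivatives of $X_t$ and of $\phi_i(X_t)/h$ are bounded there, uniformly in $h$ and $X$. The right side of \eqref{eq:xi} is thus uniformly bounded in $C^2$ as a function of $(t,\xi)$. Differentiating \eqref{eq:xi} twice in $t$ and applying Gronwall's inequality, we find that $\xi(1,\cdot)$ is uniformly bounded in $C^2$.

So $\Psi^1$ moves every trajectory by $O(h)$ in $C^2$. The flows $\Psi^1_\#(\sigma,v)$ have density exactly $\alpha+\beta$. They converge to $\sA+\sB$ if $h$ tends to zero fast enough with $\delta$. \qed

\subsection{Proof of Proposition \ref{prop:create}}\label{app:create}

Put $\mathcal K=I\times\supp\beta$. Fix $c>0$ and an open neighborhood $\mathcal N$ of $\mathcal K$ in extended space-time such that $|u|\ge2c$ on $\mathcal N$ and $|u|\le1/(2c)$ everywhere. We will modify the flow finitely many times, each time by an arbitrarily small amount, so that $c\le|u|\le1/c$ remains true on $\mathcal N$.

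We always write $(\alpha,u)$ for the current flow and put $\hat u=u/|u|$. The \emph{turning set} $\mathcal T$ is the closure in $\mathcal N$ of $\{\partial_t\hat u\ne0\}$. In this proof, constants $C$, $C_0$ and $C_1$ depend only on $c$ and $d$. Constants in $O(\cdot)$ may depend on everything chosen before the current small parameter $r$.

\paragraph{Step 1: Changing the direction of the velocity.}
Suppose that $|\partial u|\le L$, and let $p=(t_0,x_0)\in\mathcal K$. Let
\[
y(t,x)=(a,z)\in\R\times\R^{d-1}
\]
be the position at time $t_0$ of the trajectory through $(t,x)$. We use orthonormal coordinates centered at $x_0$, with first axis in the direction $-u(p)$. Put $w=\partial_ty=-(D_xy)u$.

Take $\ell\le\ell_0(L,c,d,\mathcal N)$ small. On $\Ball(p,\sqrt\ell)\subset\mathcal N$, the matrix $D_xy$ is then close to an orthogonal matrix, and $w$ is close to $(|u(p)|,0)$. In particular, $\partial_ta=w^a\ge c/2$ and $|w^z|\le w^a/2$. Both $(t,y)$ and $(a,x)$ are coordinates on this ball. The constructions below take place within distance $C\ell$ of $p$.

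\begin{lemma}\label{lem:dir}
Let $X_r$ be smooth vector fields on $\mathcal N$, equal to $\hat u$ outside a compact subset of $\Ball(p,\ell)$. Suppose that $X_r-\hat u$ and its derivatives of each order along the level sets of $a$ are $O(r)$, and that $\partial X_r=O(1)$. Then there are positive flows $(\alpha_r,u_r)\to(\alpha,u)$ of the same mass, with $\alpha_r\to\alpha$ in $C^\infty$, such that $u_r$ is a positive multiple of $X_r$ on $\mathcal N$ and equals $u$ elsewhere. Moreover, $u_r-u=O(r)$ and, pointwise,
\[
|\partial(u_r-u)|\le C_0|\partial(X_r-\hat u)|+O(r).
\]
\end{lemma}

\begin{proof}
Put $Y_r=X_r\,(u\cdot\nabla a)/(X_r\cdot\nabla a)$ in the ball, and $Y_r=u$ outside it. Then $Y_r-u$ obeys the same bounds as $X_r-\hat u$, and
\[
|\partial(Y_r-u)|\le C_0|\partial(X_r-\hat u)|+O(r).
\]
We look for $u_r$ in the form $mY_r$.

In the frame $(t,y)$, the original flow is static with some density $\alpha_0(y)>0$. The velocity $mY_r$ becomes $\eta=w-mw_r$, where $w_r=-(D_xy)Y_r$. Note that $w_r^a=w^a$. Choose $\ell_1=C\ell$ such that $w_r=w$ outside $\{|y|<\ell_1\}$.

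For each $t$, solve
\[
\partial_an+\dv_z\Big(n\,\frac{w_r^z}{w^a}\Big)=-\dv_z\big(\alpha_0(w_r^z-w^z)\big),\qquad n=0\ \text{ for }a\le-\ell_1,
\]
up to $a=4\ell_1$. With $m=1+n/(\alpha_0w^a)$, this equation says exactly that $\dv(\alpha_0\eta)=0$. It is a linear transport equation with $a$ as the evolution variable and with speed at most one. So $n$ vanishes unless $|z|\le6\ell_1$ and $|t-t_0|\le\ell$.

The coefficients are bounded and the source is $O(r)$, together with all their $(t,z)$-derivatives. Hence $n$ and its $(t,z)$-derivatives are $O(r)$. By the equation, so is $\partial_an$. For $a>\ell_1$ the equation does not involve $r$, and all derivatives of $n$ are $O(r)$ there.

Choose a cutoff $\zeta(a)$ equal to one for $a\le2\ell_1$ and to zero for $a\ge3\ell_1$. We take $m=1+\zeta n/(\alpha_0w^a)$. Then $m-1=O(r)$ in $C^1$, which gives the bounds on $u_r-u$. Both $\eta$ and $\partial_t\eta+\eta\cdot\nabla\eta$ are $O(r)$, so the trajectories converge in $C^2$.

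Let $\alpha_0+e$ be the density transported by $\eta$, with $e=0$ before the modification begins. Then
\[
\partial_te+\dv(e\eta)=-\dv(\alpha_0\eta).
\]
The right side is supported in $\{2\ell_1\le a\le3\ell_1\}$ and is $O(r)$ in $C^\infty$. Since $\eta=O(r)$, the support of $e$ stays in $\{a>\frac32\ell_1\}$, where $\eta$ is also $O(r)$ in $C^\infty$. Thus $e\to0$ in $C^\infty$.
\end{proof}

In both applications of the lemma below, we will have
\begin{equation}\label{eq:growth}
|\partial(X_r-\hat u)|\le C|\partial u|+O(r).
\end{equation}
Consequently $|\partial u_r|\le C_1|\partial u|+O(r)$ in the region where the direction is modified, and $|\partial u_r|\le|\partial u|+O(r)$ elsewhere.

Let $J=J(d)$ bound the overlap of balls of radius $\ell$ whose centers are $\ell/4$-separated. Each point will belong to at most $J+1$ regions of modification. We may therefore fix, in advance,
\[
L=C_1^{J+1}(\|\partial u\|_\infty+1)
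\]
for the initial field $u$, and then fix $\ell$. If each successive $r$ is small enough, $|\partial u|\le L$ holds throughout.

\paragraph{Step 2: Breaking the turning set into small pieces.}
Let $\{p_j\}$ be a maximal $\ell/4$-separated subset of $\mathcal K$, and put $K_j=\overline{\Ball}(p_j,\ell/2)$. We arrange the following for one $j$ at a time:
\begin{equation}\label{eq:frag}
\mathcal T\cap K_j\text{ is covered by finitely many disjoint open sets of diameter less than }\ell/10 .
\end{equation}

Take a smooth partition of unity $\omega_1(x),\dots,\omega_{2^d}(x)$ in which each function is supported in a union of disjoint closed cubes, of side small compared with $c\ell$. Products of one-dimensional partitions give such a family. Take smooth $1$-periodic functions $s_i$, depending only on $d$, such that the functions $1+s_i'$ are supported modulo one in disjoint closed intervals. Let $\kappa\in C_c^\infty(\Ball(p_j,\ell);[0,1])$ equal one near $K_j$.

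In the coordinates $(a,x)$ at $p_j$, write $\hat u=X(a,x)$ and define
\[
\Lambda=a+r\kappa\sum_i\omega_i(x)s_i(a/r),\qquad X_r(a,x)=X(\Lambda,x).
\]
Derivatives of $\Lambda-a$ in $x$ are $O(r)$, and $|\partial_a\Lambda|\le C+O(r)$. So Lemma~\ref{lem:dir} applies and \eqref{eq:growth} holds.

At fixed $x$, the derivative $\partial_t$ is a positive multiple of $\partial_a$. Since
\[
\partial_aX_r=(\partial_a\Lambda)\,(\partial_aX)(\Lambda,x),
\]
the new turning set lies within $O(r)$ of the old one. Earlier instances of \eqref{eq:frag} therefore persist for small $r$. Near $K_j$,
\[
\partial_a\Lambda=\sum_i\omega_i(x)\big(1+s_i'(a/r)\big).
\]
This is supported in disjoint compact sets, each the product of a small cube in $x$ and an interval of length at most $r$ in $a$. This proves \eqref{eq:frag} for $j$.

After treating every $j$, choose $\eps<\ell/10$ smaller than the distance between any two of the pieces into which \eqref{eq:frag} divides $\mathcal T\cap K_j$, for each $j$. Call two points of $\mathcal T$ equivalent if they are joined by a chain in $\mathcal T$ with steps of length at most $\eps$.

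If $p\in\mathcal T\cap\mathcal K$, then $\Ball(p,\ell/4)\subset K_j$ for some $j$. By induction along the chain, any chain starting at $p$ stays in one piece of $\mathcal T\cap K_j$. The classes that meet $\mathcal K$ are thus finitely many compact sets $E_1,\dots,E_N$. Each has diameter less than $\ell/10$ and distance at least $\eps$ from the rest of $\mathcal T$.

\paragraph{Step 3: Splitting each turn into two.}
We treat the sets $E_i$ in succession. Use the coordinates $(a,x)$ of the current flow at a point $p\in E_i\cap\mathcal K$, and again write $\hat u=X(a,x)$. Since $d\ge3$, there are orthonormal vectors $e,e'$ perpendicular to $u(p)$. For each $a$, solve
\[
X(a,\cdot)\cdot\nabla\phi(a,\cdot)=0,\qquad X(a,\cdot)\cdot\nabla\psi(a,\cdot)=0,
\]
with data $e\cdot(x-x_0)$ and $e'\cdot(x-x_0)$ on the hyperplane $x_0+u(p)^\perp$. The solutions are smooth in $(a,x)$. Because $\ell$ is small in terms of $L$, their gradients are close to $e$ and $e'$.

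Let $X_n,\phi_n,\psi_n$ be the values at $a=nr$; these are functions of $x$ alone. Let $W_n$ be the field in the span of $\nabla\phi_n$ and $\nabla\psi_{n+1}$ that satisfies $W_n\cdot\nabla\phi_n=1$ and $W_n\cdot\nabla\psi_{n+1}=0$. Then $|W_n|\le C$. Put
\[
Y_n=X_{n+1}-\big((X_{n+1}-X_n)\cdot\nabla\phi_n\big)W_n .
\]
This field conserves both $\phi_n$ and $\psi_{n+1}$.

Fix smooth functions $b_1$ and $b_2$ that rise from $0$ to $1$ on $[\frac15,\frac25]$ and $[\frac35,\frac45]$ respectively, and are constant elsewhere. For $a=(n+\theta)r$ with $0\le\theta\le1$, define
\[
\widetilde X_r=X_n+b_1(\theta)(Y_n-X_n)+b_2(\theta)(X_{n+1}-Y_n)
\]
in the open $\eps/2$-neighborhood $N_i$ of $E_i$. For small $r$, this equals $X$ at every point of $N_i$ at distance at least $\eps/4$ from $E_i$. Indeed, $X$ is constant on the corresponding interval of length $r$. So $\widetilde X_r$ extends smoothly by $\hat u$.

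We have $X_{n+1}-X_n=r\,\partial_aX+O(r^2)$, with all $x$-derivatives. Thus $\widetilde X_r$ satisfies the hypotheses of Lemma~\ref{lem:dir} and the bound \eqref{eq:growth}. The new velocity conserves $\phi_n$ on $N_i\cap\{0<\theta<\frac12\}$ and conserves $\psi_{n+1}$ on $N_i\cap\{\frac12<\theta<1\}$. As $n$ varies, these disjoint open sets cover the new turning set in $N_i$. The direction is unchanged outside $N_i$, and the $N_i$ are disjoint, so later modifications do not affect this conclusion.

\paragraph{Step 4: Completing the cover.}
We have covered the compact set $\mathcal T\cap\mathcal K$ by finitely many disjoint open sets, each carrying a function as in the first line of \eqref{eq:lanes}. Shrink them slightly so that their closures are disjoint and the functions remain admissible on the closures.

The rest of $\mathcal K$ is compact and disjoint from $\mathcal T$. Cover it by balls of a common small radius, each meeting at most $J'(d)$ of the others. For small radius, each ball avoids $\mathcal T$ and meets at most one of the previous open sets.

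In such a ball, $\hat u$ does not depend on $t$. For any unit vector $k$ perpendicular to $\hat u$ at the center, it has a first integral whose gradient is $k$ at the center. The gradient stays uniformly close to $k$ as the radius tends to zero.

Since $d\ge3$, the possible vectors $k$ contain a circle. We can thus choose them one ball at a time, at an angle bounded below in terms of $d$ from the at most $J'(d)+1$ lines already chosen nearby. For small radius, the gradients are independent on all overlaps. This gives \eqref{eq:lanes}. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

By Proposition~\ref{prop:reduce}(b) and a change of frame, it suffices to realize $\sA+\sB$, where $\sA=(\alpha,u)$ is positive and $\sB$ is static with density $\beta$.

\paragraph{General position.}
By Sard's theorem, $u$ has regular values $b$ arbitrarily close to zero. As $b\to0$, the flow $(\beta(x-tb),b)$ converges to $\sB$ and its density converges in $C^\infty$. By Proposition~\ref{prop:reduce}(a) and a further change of frame, we may assume that $0$ is a regular value of $u$. The compact set
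\[
\mathcal Z=\{x:\ u(t,x)=0\text{ for some }t\in I\}
\]
is then contained in finitely many smooth images of compact intervals. Its $s$-neighborhood has volume $O(s^{d-1})$.

\paragraph{Removing the zeros.}
Since $d\ge3$, this volume is $O(s^2)$. Take a cutoff equal to one at distance at most $n^{-2}$ from $\mathcal Z$, equal to zero at distance at least $n^{-1}$, and affine in the logarithm of the distance in between. Its Dirichlet energy is $O(1/\log n)$. After smoothing, we obtain functions $0\le\zeta_n\le1$ that equal one near $\mathcal Z$ and tend to zero in $H^1$. Define the flows
\[
\sA_n=(\alpha+\zeta_n\beta,\ f_nu),\quad f_n=\frac{\alpha}{\alpha+\zeta_n\beta},\qquad\sB_n=((1-\zeta_n)\beta,\ 0).
\]
We have $|1-f_n|+|\partial f_n|\le C(\zeta_n+|\nabla\zeta_n|)$. Lemma~\ref{lem:crit}, with zero static part, gives $\sA_n\to\sA$. Hence $\sA_n+\sB_n\to\sA+\sB$, and the total density is unchanged.

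The velocity of $\sA_n$ does not vanish on the support of $\sB_n$. Propositions~\ref{prop:create}, \ref{prop:merge} and \ref{prop:reduce}(a) show that $\sA_n+\sB_n$ is realizable. So is its limit $\sA+\sB$. This proves the theorem.

\paragraph{The corollary.}
The two infima agree because $\mathcal J$ is continuous. For a barcode function $b$, use the coupling in \eqref{eq:coupling}. The variables $X^n_0$ and $X_0$ have the same law, and $X^n_0\to X_0$ in probability. By Lusin's theorem, $b(X^n_0)=b(X_0)$ with probability tending to one. Together with uniform integrability of $\mathcal E$, this gives convergence of the conditional laws. \qed

\subsection{Proof of Proposition \ref{prop:drop}}\label{app:drop}

Fix $\eps>0$. Let $\Ball$ be the unit ball, and choose $g\in C_c^\infty(\Ball)$ with $0\le g<1$ and $\int g>(1-\eps)|\Ball|$. Take a point $a$ at which $G^a$ is given and $\beta(a)>0$, and rescale by $x=a+ry$. As $r\to0$, the maps
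\[
\xi\longmapsto\big(G^a_t(r\xi)-a\big)/r
\]
converge smoothly on compact sets to a family of orthogonal maps. Also $s^r(y)=\beta(a+ry)/\beta(a)$ converges smoothly to one.

Let $g^r(t,\cdot)$ be the image of $g$ under these maps, and let $b^r$ be their velocity field. For small $r$, the function $g^r$ is supported in a fixed compact subset of $\Ball$, and $s^r-g^r$ is bounded below on $\Ball$ by a positive constant. The two pairs
\[
(g^r,\ b^r),\qquad\Big(s^r-g^r,\ -\frac{g^rb^r}{s^r-g^r}\Big)
\]
solve the continuity equation, and their densities add up to $s^r$. Their trajectories stay in $\Ball$ and are bounded in $C^2$, uniformly in $r$.

Return to the original scale and multiply the densities by $\beta(a)$. For all sufficiently small $r$, every trajectory is within $\eps$ in $C^2$ of the constant path $a$. The first pair carries at least a fraction $1-2\eps$ of the mass in $\Ball(a,r)$.

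By Vitali's covering theorem, finitely many such balls with disjoint closures carry all but $\eps$ of the mass of $\beta$. Glue the first pairs together, cutting off their velocities away from their supports. Glue the second pairs to $(\beta,0)$ outside the balls. Letting $\eps\to0$ gives $\sB_n$ and $\sR_n$. \qed

\subsection{Proof of Theorem \ref{thm:plane}}\label{app:plane}

\paragraph{Every law is almost realizable.}
As in Appendix~\ref{app:main}, it suffices to treat $\sA+\sB$ with $\sB$ static and with $0$ a regular value of $u$. Since $d\ge2$, the set $\mathcal Z$ is null.

For $a\notin\mathcal Z$, choose a smooth orthonormal frame $e_1(t),\dots,e_d(t)$ with $e_1(t)=u(t,a)/|u(t,a)|$. The hypersurface $\Sigma=\{(x-a)\cdot e_1(t)=0\}$ is transverse to $D_u$ along $I\times\{a\}$. Near this segment we can therefore solve
\[
D_uz=0,\qquad z=(x-a)\cdot e_d(t)\ \text{ on }\Sigma .
\]
Since $z(t,a)=0$ for all $t$, the equation gives $e_1\cdot\nabla z(t,a)=0$. Hence $\nabla z(t,a)=e_d(t)$. Let $G^a_t$ be the local inverse of
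\[
x\longmapsto\big((x-a)\cdot e_1(t),\dots,(x-a)\cdot e_{d-1}(t),\ z(t,x)\big).
\]

Proposition~\ref{prop:drop} applies. In each droplet, $z$ is conserved by both $\sA$ and $\sB_n$, and the droplets are disjoint. So $(\sA,\sB_n)$ admits lanes in the frame where $\sB_n$ is static. By Proposition~\ref{prop:merge}, $\sA+\sB_n$ is realizable. Since $\sA+\sB_n+\sR_n\to\sA+\sB$ with unchanged density, $\sA+\sB$ is almost realizable. By Proposition~\ref{prop:reduce}(b), so is every element of $\mathcal A(\rho)$.

\paragraph{Proof of (a).}
Fix a metric on $\mathcal H$. Call an open set $W\subset\mathcal H$ \emph{$n$-good} if any two paths in $W$ that meet at some time are at distance less than $1/n$. Let $\mathcal O_n$ be the set of $\sP\in\mathcal A(\rho)$ that give mass greater than $1-2^{-n}$ to some $n$-good set. This set is open by the portmanteau theorem.

The trajectories of a smooth field form a compact set of paths, no two of which meet. By compactness, a sufficiently small neighborhood of this set is $n$-good. Almost realizability therefore implies that $\mathcal O_n$ is dense. By Baire's theorem, $\bigcap\mathcal O_n$ is a dense $G_\delta$.

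Let $\sP\in\bigcap\mathcal O_n$, with corresponding good sets $W_n$. By the Borel--Cantelli lemma, $\liminf W_n$ has full measure. Two paths in this set that meet are at distance zero, so $\sP$ is non-crossing.

\paragraph{Proof of (b).}
Let $\sG$ be a flow with flow maps $\Phi_t$. For each $a$, put $A_t=D\Phi_t(a)$ and $C_t=A_tA_t^{\top}$. Let $H_t$ be the symmetric solution of the Lyapunov equation $\dot C=HC+CH$. Solve $\dot M=HM$ with $M_0=\mathrm{Id}$. Then $MM^\top=C$, so $A_t^{-1}M_t$ is orthogonal.

Apply Proposition~\ref{prop:drop} in the frame where $\sG$ is static, with
\[
G^a_t(\xi)=\Phi_t^{-1}\big(\Phi_t(a)+M_t\xi\big).
\]
In the original frame, the velocity of a droplet is $\partial_t\Phi_t(a)+H_t(x-\Phi_t(a))$, which is a gradient. The droplets have disjoint supports, so their potentials can be cut off and added.

Combining this with almost realizability, we find gradient flows $\sG_n$ and measures $\sR_n$ of vanishing mass such that $\sG_n+\sR_n\in\mathcal A(\rho)$ and $\sG_n+\sR_n\to\sP$. Uniform integrability of $\mathcal E$ gives $\sG_n\to\sP$. The density of $\sG_n$ is at most $\rho$. Normalizing $\sG_n$ and passing to a subsequence proves (b). \qed

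\subsection{Proof of Proposition \ref{prop:line}}\label{app:line}

We drop the normalizing factor $1/(2\pi)$. The average of the two flows $(1+\frac12\cos(x\mp t),\ \pm1)$ has density $\rho$ and zero cost.

Let $\sP\in\mathcal A(\rho)$ be non-crossing, with velocity field $u$, and put $a(t,x)=\E[\ddot X_t\mid X_t=x]$. In the sense of distributions,
\[
\partial_t\rho+\partial_x(\rho u)=0,\qquad\partial_t(\rho u)+\partial_x(\rho u^2)=\rho a .
\]
The first equation gives $\rho u=\frac12\sin x\sin t+c(t)$. The second shows that $\dot c$ is the spatial mean of $\rho a$. Let $A(t,\cdot)$ be the primitive of $\rho a-\dot c$ with mean zero. Integrating the second equation in $x$, we find for almost every $t$ a number $k(t)$ such that
\[
\big(\tfrac12\sin x\sin t+c\big)^2=\big(1+\tfrac12\cos x\cos t\big)\big(k+\tfrac12\cos x\cos t\big)+\rho A .
\]
Comparing the coefficients of $\cos2x$, we see that this coefficient of $\rho A$ equals $-\frac18$, whatever $c$ and $k$ are. Since $\|A(t,\cdot)\|_\infty^2\le C\,\E|\ddot X_t|^2$, the quantity $\E|\ddot X_t|^2$ is bounded below by an absolute positive constant for almost every $t$. \qed

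\end{document}
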